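# TRIMMED CLASSIFICATION LIKELIHOOD WITH MANY GROUPS: A SHARP LOWER BOUND AND A PACKING THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study the population optimum of the TCLUST criterion as the number $k$ of groups grows, for fixed dimension $p\ge2$, trimming level $\alpha\in(0,1)$ and eigenvalue ratio $c$. For every bounded density we prove a lower bound for the limiting value. Either the limit is reached with finitely many groups, or it equals the bound and all fitted scatter matrices shrink to zero.

The bound is attained by well-separated uniform groups on parallelepipeds, with sufficiently sparse noise of mass less than $\alpha$. For these populations, finitely many groups reach the limit if and only if $\alpha$ exceeds a threshold given by the densest packing of ellipsoids (balls when $c=1$). Below the threshold the gap has exact order $k^{-1/p}$, and every solution uses at least a fixed fraction of the $k$ groups.

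**1. Introduction.** Users of cluster analysis often choose the number of groups by increasing it until the fit stops improving. For $k$-means on a continuous population this never happens. A classification likelihood with group weights is more promising, because splitting a group has a price and superfluous groups may be left empty.

García-Escudero, Gordaliza, Matrán and Mayo-Iscar [6] combined such weights with trimming and a restriction on eigenvalues, in the method known as TCLUST. They proved existence and consistency for fixed $k$. They also observed that a zero weight can be optimal, and suggested in their Remark 3 that this could guide the choice of $k$. The suggestion led to the classification trimmed likelihood curves of [7].

The closest theoretical study is García-Escudero et al. [8]. It proves that the population curve is constant for an untrimmed normal distribution, and argues that well-separated normal groups behave in nearly the same way beyond their true number. For related untrimmed criteria, Gallegos and Ritter [5] obtain a consistent rule for selecting $k$, and Tabor and Spurek [15] bound the number of groups for bounded data when the covariance is fixed in advance.

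We ask how far these results extend. Does the existence theorem survive when $k$ is also optimized? If not, what does the curve converge to? We show that existence can fail for a single uniform group on a square. For $c=1$ it fails exactly when $\alpha\le 1-\pi/\sqrt{12}$, the fraction of the plane left uncovered by the densest packing of equal discs.

Our approach borrows from quantization theory. For $\alpha=0$, $c=1$ and a fixed variance, the criterion is the entropy-constrained quantization of Chou, Lookabaugh and Gray [2]. Gray, Linder and Li [9] obtained its high-resolution limit by a Lagrangian method, and we follow their pattern of passing from cubes to general densities. Bourne, Schmitzer and Wirth [1] found a planar limit formula for quantization in which mass may be discarded. Packing densities appear in the entropy bounds of Ling and Li [11].

In our problem the scale, the shapes, the weights and the trimmed set are all optimized, so high resolution may or may not be preferred. The main step is to show that a flat boundary of a group causes a loss proportional to its area. We do this in every dimension $p\ge2$, without knowing the optimal arrangement.

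Section 2 gives the general bound and Section 3 the threshold. Section 4 treats smooth log-concave populations. Most proofs are in the Appendix.

**2. The optimal value for a growing number of groups.** Fix $p\ge2$, $c\ge1$ and $0<\alpha<1$, and put $\tau=1-\alpha$. We write $|A|$ for the volume of a set, $\omega_p$ for the volume of the unit ball, and $\varphi(\cdot;\mu,\Sigma)$ for the normal density. Throughout, $P$ has a bounded density $f$.

A parameter $\theta$ consists of weights $\pi_1,\dots,\pi_k\ge0$ with sum one, centers $\mu_j$, and positive definite matrices $\Sigma_j$ subject to the following restriction.

**(ER)** The largest of the $kp$ eigenvalues of $\Sigma_1,\dots,\Sigma_k$ is at most $c$ times the smallest.

With $D(x;\theta)=\max_j\pi_j\varphi(x;\mu_j,\Sigma_j)$, the population problem of [6] is

$$L(\theta,P)=\max_{B:\,P(B)=\tau}\int_B\log D(x;\theta)\,dP(x),\qquad V_k=\max_\theta L(\theta,P).$$

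The best $B$ is an upper level set of $D$. A maximizing $\theta$, called a *solution*, exists by Proposition 2 of [6]. Zero weights are allowed, so $V_k$ increases to a limit $V_\infty$. We say that the curve *stabilizes* if $V_k=V_\infty$ for some $k$.

The bound is expressed through an auxiliary problem. A *cap* is a function

$$q(x)=h-\tfrac12(x-\mu)'\Sigma^{-1}(x-\mu),$$

where $h\in\mathbb R$ and the eigenvalues of $\Sigma$ lie in $[1,c]$. Its *cost* is $\kappa(q)=\int e^q$. For a finite family $\mathcal Q$ of caps, $t\in\mathbb R$ and a bounded function $g\ge0$, put

$$\Phi_t=\Big(t+\max_{q\in\mathcal Q}q\Big)_+,\qquad \kappa(\mathcal Q)=\sum_{q\in\mathcal Q}\kappa(q),\qquad J_t(\mathcal Q,g)=\int g\,\Phi_t-\kappa(\mathcal Q).$$

We call $\Phi_t$ the *envelope*; it is zero for the empty family. Let $J_t(g)=\sup_{\mathcal Q}J_t(\mathcal Q,g)$, and write $J_t(A)$ when $g=I_A$. The best net gain per unit volume is

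$$G(t)=\sup_{\ell>0}\ \ell^{-p}J_t([0,\ell]^p).$$

This convex function depends only on $p$ and $c$. Finally, set

$$H(t;f,\tau)=\tau(1-t-\log\tau)+\int f\,G(t+\log f),\qquad \Lambda(f)=\min_tH(t;f,\tau), \tag{2.1}$$

and

$$U(f)=\tau\Big(\log\frac{\|f\|_\infty}{\tau}-\beta_p\Big),\qquad \beta_p=\frac p2\log\frac{2\pi e}{p+2}-\log\omega_p .$$

PROPOSITION 1 (Lower bound). *For every bounded density $f$,*

$$\Lambda(f)\le V_\infty\le U(f).$$

*If the curve does not stabilize, then $V_\infty=\Lambda(f)$, and the largest eigenvalue tends to zero along every sequence of solutions with $k\to\infty$.*

REMARK 1. The upper bound expresses the classical fact that ellipsoids minimize second moments. The lower bound depends on $P$ only through the law of $f(X)$, where $X\sim P$. Thus the limit of a curve that does not stabilize carries no information on the position or shape of the groups.

**3. Box-shaped groups and the packing threshold.** A *packing* will mean a family of ellipsoids with disjoint interiors in which the longest of all the semi-axes is at most $\sqrt c$ times the shortest. Let $\delta=\delta_p(c)$ be the supremum of the fraction of a cube that a finite packing inside it can fill.

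A packing of a cube extends periodically, and a periodic packing can be restricted to large cubes. Hence $\delta$ is also the supremum of the densities of periodic packings, and $\delta_p(1)$ is the usual sphere packing density.

We consider the following populations, in which parallelepipeds are closed and have positive volume.

**(BX)** There are parallelepipeds $\Omega_1,\dots,\Omega_{k_0}$ at mutual distances at least $\Delta$, and weights $w_i>0$ with $\tau<\sum_iw_i\le1$. The density equals $f_i=w_i/|\Omega_i|$ on $\Omega_i$ and is at most $\eta$ elsewhere.

The noise is otherwise arbitrary, and its mass is less than $\alpha$. It may be absent, or it may make $f$ strictly positive. Let $w$ be the total weight of the groups with the largest $f_i$, and define

$$\alpha^*=1-w\,\delta_p(c).$$

PROPOSITION 2 (Threshold). *Fix $p$, $c$, $\alpha$, the weights, and the parallelepipeds up to translation. There are $\Delta,\eta>0$ such that every $P$ satisfying* (BX) *has $V_\infty=\Lambda(f)$ and the following properties.*

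(i) *If $\alpha>\alpha^*$, then $V_k=U(f)$ for all large $k$. For all large $k$ there is also a continuum of solutions with $k$ positive weights.*

(ii) *If $\alpha=\alpha^*$, then $V_k<V_\infty=U(f)$ for every $k$.*

(iii) *If $\alpha<\alpha^*$, then $V_\infty<U(f)$, and there are $a,A>0$ such that*

$$a\,k^{-1/p}\le V_\infty-V_k\le A\,k^{-1/p}\qquad\text{for all }k\ge1. \tag{3.1}$$

*Every solution with $k$ groups has at least $(a/A)^pk$ positive weights.*

In particular, both bounds in Proposition 1 are attained. For a single parallelepiped without noise, $\Delta$ and $\eta$ play no role, and the proposition covers every $\alpha\in(0,1)$. Table 1 lists the resulting thresholds.

TABLE 1. *Thresholds for one uniform parallelepiped when $c=1$*

| $p$ | $\delta_p(1)$ | Source | $\alpha^*$ |
|---|---|---|---|
| 2 | $\pi/\sqrt{12}$ | [4] | 0.0931 |
| 3 | $\pi/\sqrt{18}$ | [10] | 0.2595 |
| 8 | $\pi^4/384$ | [16] | 0.7463 |
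| 24 | $\pi^{12}/12!$ | [3] | 0.9981 |

The next elementary facts show that case (iii) occurs for every $c$, and covers almost all trimming levels in high dimension. The second uses the obtuse-angle argument of Rankin [13].

PROPOSITION 3. *We have $\delta_p(c)<1$ and $\delta_p(c)\le(p+1)(1+2/(5c))^{-p}$. Every finite packing inside a parallelepiped fills a fraction strictly less than $\delta_p(c)$.*

PROOF. Normalize the semi-axes to lie in $[1,\sqrt c]$. If $\delta=1$, translates of periodic packings cover fractions tending to one of a fixed ball of radius $3\sqrt c$. Boundedly many ellipsoids meet this ball, so a limiting finite packing covers it. The boundary of an ellipsoid containing the center must then be covered by the other ellipsoids. Each of them touches it in at most one point, a contradiction.

For the second claim, put $\rho=c^{-1/2}$. All radii of curvature are at least $\rho$, so by Blaschke's rolling theorem each ellipsoid is a union of balls of radius $\rho$. Dilate each ellipsoid of a periodic packing about its center by $1+2/(5c)$. A point $x$ of a dilate is within $7\rho/5$ of the center of one of these balls. Centers belonging to different ellipsoids are at least $2\rho$ apart. Since $2(7/5)^2<4$, they form pairwise obtuse angles at $x$. Hence $x$ lies in at most $p+1$ dilates, which gives the bound.

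For the last claim, repeat the packing along the edges of one facet to fill a slab. Its contacts with each wall are finite modulo the periods. Since $p\ge2$, a translate of the slab can be placed on top so that no contacts coincide. The two packings are then at positive distance and can be moved closer. Repeating this translation gives a periodic packing of strictly larger density. $\square$

REMARK 2. In neither regime do empty groups reliably signal that $k$ is too large. Below the threshold, every solution occupies a number of groups proportional to $k$. Above it, solutions without empty groups exist for all large $k$, and the uniqueness assumption in the consistency theorem of [6] fails even after relabeling.

REMARK 3. These are population statements. For fixed $k$, the increments of the sample curves converge to those of $V_k$; see [7] and Remark 1 of [8]. We do not compute $G$ or the constants in (3.1), and we do not determine the rate at $\alpha=\alpha^*$.

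**4. Smooth log-concave populations.** Smoothing the edges of the groups does not restore a moderate number of groups.

PROPOSITION 4. *Let $P$ be as in Proposition* 2(iii)*, and let $M\ge\|f\|_\infty$. There are $a,C>0$ such that every distribution $\tilde P$ with a density $\tilde f\le M$ satisfies*

$$V_\infty(\tilde P)-V_k(\tilde P)\ge a\,k^{-1/p}-C\|\tilde f-f\|_1\qquad\text{for all }k\ge1.$$

For example, let $\alpha<1-\delta_p(c)$, and convolve the uniform law on the unit cube with $N(0,s^2I)$. The resulting density is smooth, strictly positive and log-concave, and its $L^1$ distance from the uniform density is $O(s)$. Its curve cannot stabilize before $k$ is of order $s^{-p}$.

In high dimension no resemblance to a box is needed.

PROPOSITION 5. *Let $Q$ be a nonnormal law on $\mathbb R$ with density $e^{-\Psi}$, where $\Psi\in C^2$ and $\Psi''\ge1$. Let $s^2$ be its variance, and let $d>0$ be its Kullback–Leibler divergence from the normal law with the same mean and variance. Fix $\alpha$, $c$ and $0<r<s^2(1-e^{-d})^2/(4c)$. For all large $p$, the product law $P=Q^{\otimes p}$ has $V_k<V_\infty$ whenever $k\le e^{rp}$.*

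These two propositions bound the stabilization point from below. They do not assert that it is infinite.

## APPENDIX: PROOFS OF THE LOWER BOUND AND THE THRESHOLD

**A.1. Families of caps.** Write $\zeta(t)=\tau(1-t-\log\tau)$ and $g_\ell(y)=g(y/\ell)$. We first relate the two optimization problems.

Given $\theta$ with smallest eigenvalue $m$, put $\ell=m^{-1/2}$. The functions $\log\{\tau\pi_j\varphi(y/\ell;\mu_j,\Sigma_j)\}$ with $\pi_j>0$ form a family $\mathcal Q_\theta$ of caps of total cost $\tau\ell^p$. Bounding $t+\max q$ by its positive part gives

$$L(\theta,P)\le\zeta(t)+\ell^{-p}J_t(\mathcal Q_\theta,f_\ell)\qquad\text{for every }t. \tag{A.1}$$

Conversely, take $\ell>0$, a nonempty family $\mathcal Q$ of at most $k$ caps, and a set $B$ with $\int_Bf_\ell=\tau\ell^p$. Put $Z=\ell^{-p}\kappa(\mathcal Q)$. The functions $e^{q(\ell x)}/Z$ are the weighted components of a parameter $\theta$ satisfying (ER). Since $\tau\log Z\le\tau\log\tau+Z-\tau$,

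$$V_k\ge L(\theta,P)\ge\zeta(t)+\ell^{-p}\Big[\int_Bf_\ell\,(t+\max q)-\kappa(\mathcal Q)\Big]. \tag{A.2}$$

Also, for a constant $b>0$, adding $\log b$ to every cap shows that

$$J_t(bI_A)=b\,J_{t+\log b}(A). \tag{A.3}$$

At level $t$, a cap has *height* $y=t+h$, *support* $S_q=\{t+q>0\}$ and *gain* $\gamma(q)=\int(t+q)_+$. Put $y_*=1+p/2$ and $t_0=1+\beta_p$. For $y>0$, integration gives $|S_q|=\omega_p(\det\Sigma)^{1/2}(2y)^{p/2}$ and

$$\gamma(q)=\frac y{y_*}|S_q|,\qquad \frac{\gamma(q)}{\kappa(q)}=e^{t-t_0}R(y),\qquad R(y)=\Big(\frac y{y_*}\Big)^{y_*}e^{y_*-y}. \tag{A.4}$$

The function $R$ has its unique maximum $R(y_*)=1$ and tends to zero at $0$ and $\infty$.

Call a family *reduced* for $(t,g)$ if deleting any one cap strictly decreases $J_t(\cdot,g)$. Successive deletions turn any family into a reduced one without decreasing its value.

LEMMA A.1. *There is $K=K(p,c,M,T)$ with the following property. In a family reduced for $t\le T$ and $0\le g\le M$, heights are at most $K$ and costs lie in $[1/K,K]$. Supports have diameter at most $K$ and volume at least $1/K$. The functions $(t+q)_+$ are $K$-Lipschitz, and at most $K$ supports meet any unit ball.*

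PROOF. Deleting $q$ lowers $\int g\Phi_t$ by more than $\kappa(q)$ and by at most $M\gamma(q)$. By (A.4), $R(y)>e^{t_0-T}/M$, so $y$ lies in a fixed compact subset of $(0,\infty)$. Together with $e^{-T}\le\kappa(q)<M\gamma(q)$, this proves every assertion but the last.

The loss from deleting $q$ is the integral of a uniformly bounded function over the part of $S_q$ where $q$ is the strict maximum. These parts are disjoint, and each has volume bounded below. For caps whose supports meet a unit ball, they all lie in a ball of bounded radius. $\square$

LEMMA A.2. *The function $G$ is nonnegative, nondecreasing, convex and $1$-Lipschitz. Moreover:*

(i) *For a periodic family with finitely many caps per period, the mean of $\Phi_t$ minus the cost per unit volume is at most $G(t)$. In particular, $J_t(\Pi)\le G(t)|\Pi|$ for every parallelepiped $\Pi$.*

(ii) *If a lattice has Voronoi cell $W$ and $\nu=p^{-1}|W|^{-1-2/p}\int_W\|x\|^2dx$, then $G(t)\ge t-1-\frac p2\log(2\pi e\nu)$.*

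(iii) *$G(t)=0$ for $t\le t_0$, and the right derivative of $G$ at $t_0$ is $\delta$.*

PROOF. By (A.4), $G(t)=0$ for $t\le t_0$. Monotonicity, convexity and the Lipschitz bound pass from individual families to the supremum.

For (i), restrict the family to the caps whose supports meet a large cube. The statement on $\Pi$ follows by tiling space with its translates. Tiling also shows that the supremum defining $G$ can be approached with arbitrarily large $\ell$.

For (ii), scale the lattice so that $\int_W\|x\|^2dx=p|W|$. Apply (i) to the caps $\log\{|W|\varphi(\cdot;z,I)\}$ centered at the lattice points $z$.

For (iii), let $t=t_0+s$ with $0<s\le1$. After scaling, any packing consists of the supports of caps of height $y_*$. Hence $G(t)\ge(1-e^{-s})\delta$.

For the reverse bound, take a reduced family for $[0,\ell]^p$. Since $\kappa(q)\ge e^{-s}\gamma(q)$, reducedness gives $R(y)>e^{-s}$ and

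$$\int\min\{(t+q)_+,(t+q')_+\}\le\gamma(q)-\kappa(q)\le s\gamma(q)\qquad(q'\ne q).$$

As $s\to0$, all heights therefore tend uniformly to $y_*$, and all these integrals tend uniformly to zero.

Fix $0<\varepsilon<1$ and let $E_q=\{(x-\mu)'\Sigma^{-1}(x-\mu)\le(1-\varepsilon)(p+2)\}$. For small $s$ we have $t+q\ge\varepsilon y_*/2$ on $E_q$. If two of these sets met, the Lipschitz bound would keep the integral above away from zero. So for small $s$ they form a packing inside a cube of side $\ell+2K$. Consequently,

$$J_t([0,\ell]^p)\le s\,(1+o(1))(1-\varepsilon)^{-p/2}\,\delta\,(\ell+2K)^p,$$

where $o(1)\to0$ as $s\to0$, uniformly in $\ell$. Pass to arbitrarily large $\ell$, and then let $s\to0$ and $\varepsilon\to0$. $\square$

LEMMA A.3. *We have $V_k\le U(f)$. Equality holds if and only if some packing of at most $k$ ellipsoids has total probability $\tau$ and lies, up to a null set, in $\{f=\|f\|_\infty\}$. Each such packing gives a solution with one positive weight per ellipsoid and the same centers.*

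PROOF. Take $t=t_0-\log\|f\|_\infty$, so that $\zeta(t)=U(f)$. By (A.4),

$$J_t(\mathcal Q_\theta,f_\ell)\le\sum_q\{\|f\|_\infty\gamma(q)-\kappa(q)\}\le0,$$

and (A.1) gives the bound. Equality forces all heights to be $y_*$, the supports to be disjoint, and $f_\ell=\|f\|_\infty$ almost everywhere on them. In that case $\|f\|_\infty\sum|S_q|=\kappa(\mathcal Q_\theta)=\tau\ell^p$.

Conversely, scale the given packing, place caps of height $y_*$ on it, and apply (A.2) with $B$ the union of their supports. $\square$

**A.2. The lower bound.** We also use the notation (2.1) for functions that do not integrate to one.

LEMMA A.4. *Let $0\le g\le M$ and $\tau<\int g<\infty$. There are $T,C,\varepsilon_0>0$ with the following property. If $0\le\tilde g\le M$ and $\|\tilde g-g\|_1+|\tau'-\tau|\le\varepsilon_0$, then $H(\cdot;\tilde g,\tau')$ has a minimizer in $[-T,T]$, and $|\Lambda(\tilde g)-\Lambda(g)|\le C\|\tilde g-g\|_1$.*

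PROOF. The convex function $H(\cdot;g,\tau)$ tends to infinity as $t\to-\infty$, because $G\ge0$. It does so as $t\to\infty$ by Lemma A.2(ii), since $\int_{\{g\ge b\}}g>\tau$ for some $b>0$. Choose $T$ such that its values at $\pm T$ exceed its value at zero.

The map $v\mapsto vG(t+\log v)$ is Lipschitz on $[0,M]$, uniformly for $|t|\le T$. Hence the same strict inequalities hold for $(\tilde g,\tau')$ near $(g,\tau)$, and both claims follow. $\square$

The next construction must control the retained volume as well as the value. We use the theorem of Stromquist and Woodall [14]: given $n$ finite nonatomic measures on an interval and $\lambda\in[0,1]$, some union of at most $n$ intervals carries exactly the fraction $\lambda$ of each measure.

LEMMA A.5. *Let $\Omega$ be a parallelepiped, $t\le T$, and $u$ a subgradient of $G$ at $t$. For every $\ell\ge1$ there are a set $B\subset\ell\Omega$ and a family $\mathcal Q$ of at most $A\ell^p$ caps such that*

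$$\big||B|-u|\ell\Omega|\big|\le A\ell^{p-1},\qquad \int_B(t+\max q)-\kappa(\mathcal Q)\ge G(t)|\ell\Omega|-A\ell^{p-1}.$$

*Moreover, $t+\max q\le K$ everywhere and $t+\max q\ge-1$ on $B$. Here $K$ depends only on $p,c,T$, and $A$ only on these and $\Omega$.*

PROOF. Put $\varepsilon=1/\ell$ and $t_\pm=t\pm\varepsilon$. For each sign, choose a cube of side at least one and a family reduced at level $t_\pm$ whose value per unit volume is at least $G(t_\pm)-\varepsilon^2$. Let $B_\pm$ be the part of the cube covered by the supports at that level, and let $v_\pm$ be its volume fraction.

Per unit volume, $\int_{B_\pm}(t+\max q)-\kappa(\mathcal Q)$ is at most $G(t)$ and at least

$$G(t_\pm)-\varepsilon^2\mp\varepsilon v_\pm\ \ge\ G(t)\pm\varepsilon(u-v_\pm)-\varepsilon^2\ \ge\ G(t)-2\varepsilon .$$

It follows that $v_+\ge u-\varepsilon$ and $v_-\le u+\varepsilon$. Some convex combination $\bar u$ of $v_+$ and $v_-$ therefore satisfies $|\bar u-u|\le\varepsilon$.

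Extend both families and both sets periodically. Select a sign at random with the probabilities of this combination, and apply a translation uniform over the period. For an outcome $\xi$, with set $B_\xi$, define

$$b_\xi=I_{B_\xi},\qquad e_\xi=I_{B_\xi}\,(t+\max q)-\sum_q\frac{\kappa(q)}{|S_q|}I_{S_q},$$

where supports are taken at the selected level $t_\pm$. These functions are uniformly bounded by Lemma A.1. At every point, the expectation of $b_\xi$ is $\bar u$ and that of $e_\xi$ is at least $G(t)-2\varepsilon$.

By Carathéodory's theorem, the expectation of $(\int_{\ell\Omega}b_\xi,\int_{\ell\Omega}e_\xi)$ is a convex combination of its values at three outcomes. To combine the first two, apply [14] along one edge direction of $\ell\Omega$ to the marginals of the positive and negative parts of $b_1-b_2$ and $e_1-e_2$. Combine the result with the third outcome in the same way. This cuts $\ell\Omega$ into at most 17 parallel slices and assigns an outcome to each. The patched functions have exactly the expected integrals.

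On each slice let $B$ agree with $B_\xi$, and keep the caps of $\xi$ whose supports meet the slice. The cost of a cap supported inside the slice is fully accounted for by $e_\xi$. The other retained supports meet the boundary of the slice. There are $O(\ell^{p-1})$ of them, each of bounded cost. The stated bounds follow. $\square$

LEMMA A.6. *Let $g=\sum_ig_iI_{\Omega_i}$, where $0<g_i\le M$ and the $\Omega_i$ are finitely many parallelepipeds with disjoint interiors. Put $\varepsilon=\int_{\cup\Omega_i}|f-g|$. Suppose that $H(\cdot;g,\tau')$ has a minimizer in $[-T,T]$ for all $\tau'$ near $\tau+\varepsilon$. Then*

$$V_k\ge\Lambda(g)-C\varepsilon-O(k^{-1/p}),$$

*where $C$ depends only on $p,c,M,T$.*

PROOF. Let $t\in[-T,T]$ minimize $H(\cdot;g,\tau')$. There are subgradients $u_i$ of $G$ at $t+\log g_i$ with $\sum_ig_i|\Omega_i|u_i=\tau'$. Apply Lemma A.5 to each $\Omega_i$ at that level, add $\log g_i$ to the resulting caps, and take the unions of the families and of the sets.

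We obtain $O(\ell^p)$ caps and a set $B$ on which $|t+\max q|$ is bounded in terms of $p,c,M,T$. They satisfy

$$\Big|\ell^{-p}\int_Bg_\ell-\tau'\Big|\le \frac{A'}\ell,\qquad \ell^{-p}\Big[\int_Bg_\ell(t+\max q)-\kappa(\mathcal Q)\Big]\ge\int g\,G(t+\log g)-\frac{A'}\ell,$$

with $A'$ independent of $\tau'$ and $\ell$.

For large $\ell$, choose $\tau'=\tau+\varepsilon+A'/\ell$. Then $\ell^{-p}\int_Bf_\ell$ lies between $\tau$ and $\tau+2\varepsilon+2A'/\ell$. Remove the excess from $B$ and apply (A.2). The result is at least $H(t;g,\tau)-C\varepsilon-O(1/\ell)$. Take $\ell$ to be a small constant times $k^{1/p}$. $\square$

PROOF OF PROPOSITION 1. The upper bound is Lemma A.3. Approximate $f$ in $L^1$ by step functions $g\le\|f\|_\infty$ on finitely many cubes. Lemmas A.4 and A.6 then give $V_\infty\ge\Lambda(f)$.

Now take solutions $\theta_k$ with smallest eigenvalues $m_k$. We claim that the curve stabilizes if $m_k$ is bounded away from zero along a subsequence. Along it, all component densities are bounded by a constant $D_0$. Since

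$$-\infty<V_1\le V_k\le-\tfrac{\tau p}2\log(2\pi m_k),$$

the eigenvalues are also bounded above. From $V_k\ge V_1$ and $D\le D_0$ we obtain $d_0>0$ with $P(D\ge d_0)>\tau/2$ along the subsequence.

Fix a ball of probability greater than $\max(\tau,1-\tau/2)$. Some weighted component is at least $d_0$ at a point of this ball. Its weight is therefore bounded below, and its center is bounded. Hence $D\ge d_1>0$ on the whole ball, with $d_1$ independent of $k$.

The retained set is an upper level set of probability $\tau$, so $D\ge d_1$ there too. Every component that attains the maximum at a retained point thus has weight at least $d_1/D_0$. Deleting the other components and renormalizing does not decrease $L$. At most $D_0/d_1$ components remain, which proves the claim.

If the curve does not stabilize, we conclude that $m_k\to0$. By (ER) all eigenvalues tend to zero, and $\ell=m_k^{-1/2}\to\infty$. Fix $t$ and reduce $\mathcal Q_{\theta_k}$ for $(t,f_\ell)$. By Lemma A.1, replacing $f$ by a step function $g=\sum g_iI_{\Omega_i}$ changes the value by at most $K\ell^p\|f-g\|_1$.

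Inside $\ell\Omega_i$, farther than $K$ from its boundary, the envelope involves only caps supported in $\ell\Omega_i$. These subfamilies are disjoint for different $i$. By (A.1), (A.3) and Lemma A.2(i),

$$V_k\le H(t;g,\tau)+K\|f-g\|_1+O(1/\ell).$$

Let $k\to\infty$, then let $g\to f$, and minimize over $t$. $\square$

**A.3. The threshold.** We now bound the loss caused by a flat boundary. A configuration without such a loss could not be improved by moving two copies together or apart, or by sliding one along the other. This would force its envelope to be a positive constant on the wall between them, which the curvature of the caps prevents.

LEMMA A.7. *Let $t>t_0$, let $\Omega$ be a parallelepiped, and let $\ell_0>0$. There is $\sigma>0$ such that*

$$J_t(\ell\Omega)\le G(t)|\ell\Omega|-\sigma\ell^{p-1}\qquad\text{for all }\ell\ge\ell_0.$$

PROOF. Write $G=G(t)$, which is positive by Lemma A.2(iii). The class of caps is invariant under isometries. We may therefore write $x=(x_1,x')$ and assume that $\ell\Omega$ has a facet $F$ in $\{x_1=0\}$ and the opposite facet in $\{x_1=-b\}$, with $b>0$.

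Take a reduced family $\mathcal Q$ for $\ell\Omega$ and repeat it along the lattice generated by the edges of $F$. Let $\Phi$ be the envelope of the repeated family. By Lemma A.1, $0\le\Phi\le K$, the function $\Phi$ is $\lambda$-Lipschitz, and at most $N$ supports meet any unit ball. The constants do not depend on $\mathcal Q$ or on $\ell\ge\ell_0$. Enlarge $\lambda$ so that $\max(K,G)/\lambda<b$ for all such $\ell$.

Put

$$S=\frac1{|F|}\Big(\int_{\ell\Omega}\Phi-\kappa(\mathcal Q)\Big),\qquad \psi(x')=\Phi(0,x').$$

Then $J_t(\mathcal Q,I_{\ell\Omega})\le S|F|$. Let $\bar\psi$ and $\operatorname{Var}\psi$ be the mean and variance of the periodic function $\psi$. We compare with two periodic families.

First, repeat the family in the direction $x_1$ with period $b+r$, where $|r|<b$. On the layer $-b\le x_1\le r$, the new envelope is at least $\Phi$. For either sign of $r$, Lemma A.2(i) and the Lipschitz bound give

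$$(b+r)G\ge S+r\bar\psi-\lambda r^2/2.$$

The choice $r=(\bar\psi-G)/\lambda$ yields

$$bG-S\ge(\bar\psi-G)^2/(2\lambda). \tag{A.5}$$

Second, adjoin the reflected and shifted family with envelope $\Phi(-x_1,x'+z)$, and repeat the pair with period $2b$. Using the first envelope on $[-b,0]$ and the second on $[0,b]$ gives net value $2S$ per unit area.

Put $v=|\psi(x'+z)-\psi(x')|$. On the side with the smaller value at the wall, the maximum of the two envelopes exceeds the one used by at least $(v-2\lambda|x_1|)_+$. This has integral $v^2/(4\lambda)$ over that side. Averaging over $x'$ and $z$ gives $2bG\ge2S+\operatorname{Var}\psi/(2\lambda)$. Together with (A.5),

$$6\lambda(bG-S)\ge(\bar\psi-G)^2+\operatorname{Var}\psi=\operatorname{mean}\,(\psi-G)^2. \tag{A.6}$$

Since $p\ge2$, the wall contains unit segments. Along any of them, $\psi$ is the maximum of zero and at most $N$ quadratics with second derivatives at most $-1/c$. Two distinct quadratics agree at no more than two points. Hence, on some interval of length $\epsilon=(N+1)^{-2}$, $\psi$ is either zero or a single such quadratic.

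The squared $L^2$ distance of $x^2/2$ from the affine functions on an interval of length $\epsilon$ is $\epsilon^5/720$. The integral of $(\psi-G)^2$ along the segment is therefore at least

$$\min\{G^2\epsilon,\ \epsilon^5/(720c^2)\}>0.$$

Averaging over translates of the segment gives the same lower bound for the right side of (A.6). Multiplying by $|F|$, a constant times $\ell^{p-1}$, proves the lemma. $\square$

PROOF OF PROPOSITION 2. Let $f_1$ be the largest of the $f_i$, and require $\eta<f_1$. At $t=t_0-\log f_1$ we have $H(t;f,\tau)=U(f)$. By Lemma A.2(iii), the left and right derivatives of $H$ there are $-\tau$ and $w\delta-\tau$.

Thus $\Lambda(f)=U(f)$ when $\alpha\ge\alpha^*$, and Proposition 1 gives $V_\infty=U(f)$. When $\alpha<\alpha^*$, we have $\Lambda(f)<U(f)$, and every minimizer satisfies $t+\log f_1>t_0$.

(i) Take a periodic packing of density $\delta'>\tau/w$ and scale it by $1/\ell$. The number of its ellipsoids inside the densest groups is asymptotic to a constant times $\ell^p$. Each has probability $O(\ell^{-p})$, and their total probability tends to $w\delta'$.

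For large $k$, choose the least integer $\ell$ for which this number is at least $k$, and discard the surplus, which is $o(\ell^p)$. Shrink the remaining $k$ ellipsoids about their centers by a common factor until their probability is $\tau$. Their centers can now be moved freely by small amounts. Lemma A.3 gives a solution for each position.

(ii) If $V_k=U(f)$, Lemma A.3 gives a finite packing of probability $w\delta$ inside the densest groups. Each ellipsoid lies in a single group, so a fraction at least $\delta$ of some group is filled. This contradicts Proposition 3.

(iii) Put $g=\sum_if_iI_{\Omega_i}$, and let $t$ minimize $H(\cdot;g,\tau)$. This choice does not depend on the positions of the groups or on the noise. Require $t+\log\eta\le t_0$. The noise then contributes zero to $H$ at $t$, and a nonnegative amount elsewhere. Hence $t$ also minimizes $H(\cdot;f,\tau)$, and

$$\Lambda(f)=\Lambda(g)=\zeta(t)+\Gamma,\qquad \Gamma=\sum_iw_iG(t+\log f_i)>0.$$

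Lemmas A.4 and A.6, with $\varepsilon=0$, give $V_k\ge\Lambda(f)-Ak^{-1/p}$. Enlarging $A$ makes this valid for every $k$.

For the other direction, we prove that every family $\mathcal Q$ of at most $k$ caps satisfies

$$\ell^{-p}J_t(\mathcal Q,f_\ell)\le\Gamma-ak^{-1/p}\qquad\text{for every }\ell>0. \tag{A.7}$$

We may assume that $\mathcal Q$ is reduced, and also nonempty, by taking $a\le\Gamma$. Let $K$ be given by Lemma A.1 with $M=f_1$ and $T=t$. Each cap satisfies

$$\frac1K\le\kappa(q)<K\int_{S_q}f_\ell\le K\Big(\eta\,\omega_pK^p+\int_{S_q}g_\ell\Big).$$

For small $\eta$, this implies $\int_{S_q}g_\ell\ge1/(2K^2)$. Thus every support meets some $\ell\Omega_i$, and $\ell\ge\ell_0:=(2K^2)^{-1/p}$. Choose $\Delta>K/\ell_0$. Every support then meets exactly one scaled group.

Outside the groups, the envelope is at most $K$ and vanishes beyond distance $K$ from them. The noise therefore contributes at most $C_1\eta\ell^{p-1}$, with $C_1$ independent of $\eta$ and $\Delta$. Use (A.3), applying Lemma A.7 to $\Omega_1$ and Lemma A.2(i) to the other groups. After decreasing $\eta$ once more,

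$$J_t(\mathcal Q,f_\ell)\le\Gamma\ell^p-(f_1\sigma-C_1\eta)\ell^{p-1}\le\Gamma\ell^p-\tfrac12f_1\sigma\ell^{p-1}.$$

This proves (A.7) when $\ell^p$ is at most a fixed multiple of $k$. On the other hand, each cap has bounded gain, so $J_t(\mathcal Q,f_\ell)\le C_2k$. If $\ell^p\ge2C_2k/\Gamma$, the left side of (A.7) is at most $\Gamma/2$. Hence (A.7) holds for all $\ell$, with a suitable $a>0$.

By (A.1), $V_k\le\Lambda(f)-ak^{-1/p}$. This gives $V_\infty=\Lambda(f)$ and (3.1). If a solution has only $k'$ positive weights, then $V_{k'}=V_k$. So $a(k')^{-1/p}\le Ak^{-1/p}$, which is the last assertion. $\square$

**A.4. Smooth populations.**

PROOF OF PROPOSITION 4. Put $\varepsilon=\|\tilde f-f\|_1$ and keep $t$ as in (A.7). Reduce $\mathcal Q_\theta$ for $(t,\tilde f_\ell)$. Its envelope is bounded by Lemma A.1, so replacing $\tilde f$ by $f$ changes its value by at most $C\varepsilon\ell^p$. By (A.1) and (A.7),

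$$V_k(\tilde P)\le\Lambda(f)-ak^{-1/p}+C\varepsilon.$$

For $\varepsilon\le\varepsilon_0$, Proposition 1 and Lemma A.4 give $V_\infty(\tilde P)\ge\Lambda(f)-C\varepsilon$. For $\varepsilon>\varepsilon_0$, the assertion is trivial once $C\ge a/\varepsilon_0$. $\square$

PROOF OF PROPOSITION 5. By a theorem of Poltyrev, published in [17], there are lattices in $\mathbb R^p$ with $\nu\to1/(2\pi e)$ as $p\to\infty$. Lemma A.2(ii) and $G\ge0$ give $G(t)\ge\tau(t-o(p))$, uniformly in $t$. Proposition 1 then yields

$$V_\infty\ge\tau\int f\log f-o(p)=-\frac{\tau p}2\log(2\pi e\,s^2e^{-2d})-o(p). \tag{A.8}$$

Now let $k\le e^{rp}$, and partition the retained set of a solution into cells $B_j$ according to the maximizing component. The cells with $P(B_j)<e^{-2rp}$ have total mass $\varepsilon\le e^{-rp}$. By Jensen's inequality and $\int D\le1$, they contribute at most $\varepsilon\log(\|f\|_\infty/\varepsilon)=o(1)$.

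For the other cells we use the transportation inequality of [12]. If the potential of $P$ has Hessian at least $I$, then $W_2^2(P',P)\le2\,\mathrm{KL}(P'\|P)$ for every law $P'$. Hence $X\sim P(\cdot\mid B_j)$ and $Y\sim P$ can be coupled so that $E\|X-Y\|^2\le4rp$.

Put $A=\Sigma_j^{-1}$. By (ER), $p\|A\|\le c\operatorname{tr}A$. The triangle inequality gives

$$\big(E\|A^{1/2}(X-\mu_j)\|^2\big)^{1/2}\ge s\sqrt{\operatorname{tr}A}-2\sqrt{rp\|A\|}\ge s_r\sqrt{\operatorname{tr}A},$$

where $s_r=s-2\sqrt{cr}$. Maximizing over $A$ shows that $E\log\varphi(X;\mu_j,\Sigma_j)\le-\frac p2\log(2\pi e\,s_r^2)$. Since $\pi_j\le1$,

$$V_k\le-\frac{\tau p}2\log(2\pi e\,s_r^2)+o(1).$$

The choice of $r$ gives $s_r>se^{-d}$, so this is below (A.8) for large $p$. $\square$
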